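# Hiding Typical Solutions in Random Constraint Satisfaction Problems at Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of generating a uniformly random satisfiable instance of a constraint satisfaction problem together with a uniformly random solution of it. We treat graph coloring, $k$-SAT, and every other problem obeying the convexity condition of the interpolation method. For every $\varepsilon>0$ and every density of constraints, we prove that a local planting procedure performs this task in linear expected time, up to a relative entropy $\varepsilon N$, where $N$ is the number of variables. This includes the condensed phase and the region beyond the satisfiability threshold. The same holds for a purely random instance together with an equilibrium configuration at any positive temperature. These are existence theorems: the procedure belongs to a finite list that does not depend on $N$, but the member that works may depend on $N$, and we do not identify it.

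---

A constraint satisfaction problem (CSP) asks for values of $N$ discrete variables that obey $M$ local constraints. Random instances with $M$ proportional to $N$ are a standard test for algorithms and are among the simplest models of glasses. In the picture given by the cavity method, their solutions split into clusters as the density grows, then condense on a few clusters, and finally disappear [1]. For benchmarks, simulations and proofs, one would like to have a typical satisfiable instance together with a typical solution. The direct way is to draw instances until one is satisfiable and then to sample its solutions, which is in general far too slow.

Planting reverses the order: the solution comes first and the constraints are chosen to fit it. This weights each instance by its number of solutions. Achlioptas and Coja-Oghlan showed how to transfer exponentially likely properties despite this bias [2]. Krzakala and Zdeborová argued that the bias is harmless up to the condensation threshold whenever belief propagation has a uniform fixed point, and asked what can be done for problems such as $k$-SAT, where it does not [3]. For coloring their equivalence is now a theorem, and it stops at condensation [4,5]. For $k$-SAT, reweighting gives quiet instances in part of the satisfiable phase, but the hidden assignment is not a uniform solution [6,7]. More elaborate planted ensembles appear in work on the satisfiability threshold [8,9]. At very large densities, the planted and the uniform satisfiable ensembles have been compared directly [10]. To our knowledge, none of these works generates typical solutions throughout the phase diagram.

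In this Letter we show that, at the exponential scale, neither condensation nor unsatisfiability prevents the planting of a typical solution. One fixes the assignment, draws many more constraints than needed, and selects among them by a local rule. The proof assumes nothing about replica symmetry or its breaking. It starts from many small systems, each solved exactly, and slowly exchanges their constraints for those of one large system. Coloring serves as the running example, and other problems are listed at the end.

***Hiding a typical solution —*** Variables take values in $[q]$. A problem is a finite list $\mathcal V$ of functions $v:[q]^k\to\{0,1\}$, not all identically $1$, where $1$ means *violated*. A random constraint is a uniform element of $\mathcal V\times[N]^k$. Let $Q$ be the law of a list $G$ of $M=\lfloor\alpha N\rfloor$ independent random constraints. Let $E_G(\sigma)$ count the constraints violated by $\sigma\in[q]^N$, and put $Z_\beta(G)=\sum_\sigma e^{-\beta E_G(\sigma)}$. Thus $Z_\infty(G)$ counts solutions.

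We assume throughout the following condition.

**(C)** For every $r\ge1$, the function
$$\Gamma_r(\rho)=\mathbb E\prod_{a=1}^r v(\tau_1^a,\dots,\tau_k^a)$$
is convex on the probability measures $\rho$ on $[q]^r$. Here $v$ is uniform in $\mathcal V$ and $\tau_1,\dots,\tau_k$ are independent with law $\rho$.

For coloring, $v(a,b)=\mathbf 1[a=b]$ and $\Gamma_r(\rho)=\sum_\tau\rho(\tau)^2$, so (C) holds.

The two laws we wish to sample are
$$\mu_{\rm sat}(G,\sigma)=\frac{Q(G)}{Q({\rm SAT})}\,\frac{\mathbf 1[E_G(\sigma)=0]}{Z_\infty(G)},\qquad \mu_\beta(G,\sigma)=Q(G)\,\frac{e^{-\beta E_G(\sigma)}}{Z_\beta(G)},$$
where SAT is the event $Z_\infty(G)\geq1$.

A *local rule* consists of integers $n,\Lambda,R$, two probability laws on finite sets of labels, and a finite table. It generates $(G,\sigma)$ as follows.

1. Cut the variables into blocks of size $n$. Give each block an independent label, which includes the values of its variables. This defines $\sigma$.
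2. Draw a *pool* of $L=\Lambda N$ independent random constraints, each with an independent label.
3. Keep each constraint independently, with a probability that the table assigns to its labeled neighborhood of radius $R$. The probability is zero if the neighborhood is not listed.
4. Let $G$ consist of the first $M$ constraints kept. If too few are kept, complete the list with fresh random constraints.

Neighborhoods are taken in the factor graph whose variable nodes are the blocks. They record each constraint's function and the positions of its arguments within their blocks. If $n\nmid N$, the leftover variables get a fixed value and appear in no constraint. A local rule takes time $O(N)$, counting word operations and random draws at unit cost.

Write $H$ for entropy and $D$ for relative entropy.

**Theorem 1.** *Assume (C), and let $\alpha,\varepsilon>0$. There is a finite list of algorithms, each a local rule followed by a repair step and each running in expected time $O(N)$, with the following property. For every sufficiently large $N$, the output law $P$ of one of them satisfies*
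$$D(P\,\|\,\mu_{\rm sat})\le\varepsilon N.$$
*In particular, $\sigma$ always solves $G$.*

**Theorem 2.** *Assume (C), and let $\alpha,\varepsilon>0$ and $0<\beta<\infty$. There is a finite list of local rules such that, for every sufficiently large $N$, the output law $P$ of one of them satisfies $D(P\,\|\,\mu_\beta)\le\varepsilon N$.*

For either target $\mu$ and any event $A$, data processing gives
$$P(A)\le\frac{\varepsilon N+\log2}{\log(1/\mu(A))}.$$
So a property of the instance and its configuration that fails with probability $e^{-cN}$ in the true ensemble fails with probability at most $\varepsilon/c+o(1)$ in the planted one. In Theorem 2, Marton's inequality [11] also couples $G$ to a purely random instance so that they differ in at most $N\sqrt{\alpha\varepsilon/2}$ constraints on average. We do not claim contiguity.

Both theorems follow from one statement with an extra parameter $0<m<1$. Put
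$$\phi_N=\frac1m\log\mathbb E_QZ_\beta^m,\qquad \Psi(P)=H(\sigma|G)-\beta\,\mathbb E E_G(\sigma)-\frac1mD(P_G\|Q),$$
and let $\mu_{\beta,m}\propto Z_\beta^m\mu_\beta$. Expanding the logarithms gives
$$\phi_N-\Psi(P)=\mathbb E\,D\big(P(\cdot|G)\,\|\,\mu_\beta(\cdot|G)\big)+\frac1mD\big(P_G\,\|\,(\mu_{\beta,m})_G\big)\ \ge\ D(P\|\mu_{\beta,m}).\tag{1}$$

**Proposition 3.** *Assume (C). For all $\alpha,\beta,\varepsilon\in(0,\infty)$ and $0<m<1$ there is a finite list of local rules such that, for every sufficiently large $N$, one of them has $\Psi(P)\ge\phi_N-\varepsilon N$.*

Since $q^Ne^{-\beta M}\le Z_\beta\le q^N$, we have $D(P\|\mu_\beta)\le D(P\|\mu_{\beta,m})+m\beta M$. Theorem 2 therefore follows by taking $m$ small. We now prove the proposition, and return to Theorem 1 afterwards.

***A pool of constraints —*** Fix $\alpha,\beta,m$ and $0<\varepsilon<1$, and let $\phi^*=\limsup\phi_N/N\in[-\alpha\beta,\log q]$. It suffices to reach $\Psi(P)\ge(\phi^*-O(\varepsilon))N$. We choose constants $n,\Lambda,\eta,\delta,T$ in this order. The letter $C$ denotes constants that may depend on those already chosen, but never on $N$. Leaving fewer than $n$ variables unused changes $\Psi$ by $O(1)$, so we assume $n\mid N$.

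The $L$ constraints $e=(e_1,\dots,e_L)$ of the pool occupy the *outer slots*. Each block also receives $\Lambda n$ *inner slots*, in which all constraints on the variables of that block appear equally often. For this we take $\Lambda$ to be a multiple of $|\mathcal V|n^{k-1}$. There are $2L$ slots in all, and $v_i(\sigma)$ indicates that the constraint in slot $i$ is violated.

Each slot has a coordinate $x_i$ on the circle $\mathbb R/\mathbb Z$, which switches its constraint on or off. Fix a smooth function $w$ from the circle to $[0,1]$ and smooth probability densities $f_0,f_1$, with $w=0$ on the support of $f_0$ and $w=1$ on the support of $f_1$. The energy is
$$\mathcal E(\sigma,x)=\beta\sum_iw(x_i)v_i(\sigma)+J\Big(\sum_iw(x_i)\Big),\qquad J(t)=\sqrt{\beta^2(t-M)^2+\varepsilon^2N^2}.$$
The second term keeps the number of active constraints near $M$. It satisfies
$$\beta|t-M|\le J(t)\le\beta|t-M|+\varepsilon N,\qquad |J'|\le\beta,\qquad |J''|\le C/N.$$

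For $s\in[0,1]$, let $\Pi_s(x)=\prod_ih_i(x_i)$, where
$$h_i=\Big(1-\frac\eta\Lambda\Big)\big[(1-p_i)f_0+p_if_1\big]+\frac\eta\Lambda .$$
Here $p_i=(1-s)\alpha/\Lambda$ for inner slots and $p_i=s\alpha/\Lambda$ for outer slots.

For a fixed pool, a law $\nu$ of $(\sigma,x)$, and a smooth function $U(\sigma,x)$, define
$$\Phi_s(\nu)=H(\sigma|x)-\mathbb E_\nu\mathcal E-\frac1mD(\nu_x\|\Pi_s),\qquad \Phi_s^*(U)=\frac1m\log\int\Pi_sZ_U^m\,dx,$$
where $Z_U(x)=\sum_\sigma e^{U-\mathcal E}$. The computation behind (1) gives
$$\Phi_s(\nu)+\mathbb E_\nu U\le\Phi_s^*(U).\tag{2}$$
Write $\mathbb E_U$ for expectation under the density proportional to $\Pi_sZ_U^{m-1}e^{U-\mathcal E}$, and $\langle\cdot\rangle$ for the corresponding average over $\sigma$ given $x$.

The initial law $\nu_0$ is a product over blocks and outer slots, and does not depend on the pool. In each block, choose a set $A$ of $M_0=\lfloor\alpha n\rfloor$ inner slots with probability proportional to $Z_\beta(A)^m$. Draw the block's variables from the Gibbs measure of $A$. Then draw $x_i$ from $f_1$ in the chosen slots and from $f_0$ in all other slots, inner or outer.

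Apart from $J$ and $\eta$, each block contributes to $\Phi_0(\nu_0)$ the amount
$$\frac1m\log\mathbb E_{A\ {\rm uniform}}Z_\beta(A)^m+\frac1m\log\Pr[{\rm Bin}(\Lambda n,\alpha/\Lambda)=M_0].$$
As $\Lambda\to\infty$, this tends to $\phi_n-O(m^{-1}\log n)$. The term $J$ costs at most $(\beta/n+\varepsilon)N+O(1)$, and the factors $1-\eta/\Lambda$ cost at most $4\eta N/m$. Choose $n$ large with $\phi_n/n\ge\phi^*-\varepsilon$, then $\Lambda$ large and $\eta$ small. We obtain
$$\Phi_0(\nu_0)\ge(\phi^*-O(\varepsilon))N.\tag{3}$$

***Interpolation with an arbitrary bias —*** The interpolation method [12–14] shows that joining small systems into a large one does not lower $\log Z$ to leading order. We need a version that tolerates an arbitrary bias $U$.

**Lemma 4.** *Let $\Lambda$ be large enough, independently of $\eta\in(0,1)$. For all pools outside a set of probability $o(1)$, all $s$ and all smooth $U$,*
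$$\partial_s\Phi_s^*(U)\ge-\varepsilon N-C\sum_i\mathbb E_U|\partial_iU|.$$
*For the remaining pools, the bound holds with $CN$ in place of $\varepsilon N$.*

*Proof.* Fix a slot $i$, and put $u_i=\mathbb E_U|\partial_iU|$. For $t\in[0,2]$, let $F_t(x)$ be the value of $Z_U^m$ when the number $w(x_i)$ is replaced by $t$ in $\mathcal E$. Set
$$A_t(x_i)=\frac{\int F_t\prod_{j\ne i}h_j(x_j)\,dx_j}{\int\Pi_sZ_U^m\,dx}.$$
Differentiating the densities $h_i$ gives
$$\partial_s\Phi_s^*(U)=\frac{\alpha(1-\eta/\Lambda)}{m\Lambda}\Big(\sum_{\rm outer}\Delta_i-\sum_{\rm inner}\Delta_i\Big),\qquad \Delta_i=\int f_1A_1-\int f_0A_0.\tag{4}$$

The function $F_t$ depends on $x_i$ only through $U$, and the replacement changes $\mathcal E$ by at most $4\beta$. Hence $|\partial_iF_t|\le CZ_U^m\langle|\partial_iU|\rangle$. Since $h_i\ge\eta/\Lambda$, each $A_t$ oscillates by at most $Cu_i$ around the circle.

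Let $\xi(x)=e^{-m[J(t+1)-J(t)]}$ at $t=\sum_jw(x_j)$. This factor lies in $(0,e^\beta]$ and does not depend on $i$. By the definitions,
$$\int h_iA_{w(x_i)}\,dx_i=1,\qquad \int h_iA_{w(x_i)+1}\,dx_i=\mathbb E_U\big[\xi\,\langle e^{-\beta v_i}\rangle^m\big].$$
The density $h_i$ is a mixture that gives $f_0$ weight at least $1-(\alpha+1)/\Lambda\ge1/2$. Thus $\int f_0A_0\le2$, and so $\sup A_t\le2e^{4\beta}+Cu_i$. Comparing the last two integrals with those in (4), we get
$$\Big|\Delta_i+1-\mathbb E_U\big[\xi\,\langle e^{-\beta v_i}\rangle^m\big]\Big|\le Cu_i+\frac{4e^{4\beta}(\alpha+1)}\Lambda.\tag{5}$$
For large $\Lambda$, the last term contributes at most $\varepsilon N/2$ to (4).

With $b=1-e^{-\beta}$, the binomial series gives
$$\langle e^{-\beta v_i}\rangle^m=1-\sum_{r\ge1}c_rb^r\Big\langle\prod_{a=1}^rv_i(\sigma^a)\Big\rangle,$$
where $c_r\ge0$, $\sum_rc_r=1$, and the $\sigma^a$ are independent replicas. Fix $\sigma^1,\dots,\sigma^r$, with joint empirical law $\rho$.

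- The average of $\prod_av_i(\sigma^a)$ over inner slots is the average of $\Gamma_r$ over the empirical laws of the blocks. By (C), it is at least $\Gamma_r(\rho)$.
- By Hoeffding's inequality, its average over outer slots exceeds $\Gamma_r(\rho)+\sqrt{r\log(2q)/\Lambda}$ with probability at most $(2q)^{-2rN}$.

A union bound covers all $r$ and all $q^{rN}$ tuples. Outside a set of pools of probability $o(1)$, the main terms in (5) therefore contribute to (4) at least
$$-\frac{\alpha e^\beta N}m\sum_rc_rb^r\sqrt{r\log(2q)/\Lambda}.$$
This is at least $-\varepsilon N/2$ for large $\Lambda$. For every pool they contribute at least $-\alpha e^\beta N/m$. ∎

***Exchanging the constraints quietly —*** We move $s$ from $0$ to $1$ in $T$ equal steps, without ever changing $\sigma$. Each step blurs $x$ and then resamples it, as in the proximal sampler [15].

Put $\mathcal H_s=-\mathcal E+m^{-1}\log\Pi_s$. Its first partial derivatives in $x$, and the operator norm of its Hessian, are bounded by a constant $K$ independent of $N,s,\sigma,e$. Set $\delta=1/(4K)$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^{2L}$, and let $\mathbb E_\gamma$ average over $g\sim\gamma$.

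Suppose that $(\sigma,x)$ has law $\nu$ at parameter $s$, and let $s'=s+1/T$. First set $y=x+\sqrt\delta\,g^-$ modulo $1$, with an independent $g^-\sim\gamma$. The pair $(\sigma,y)$ has a smooth positive density $\nu^-$. For a function $a(\sigma,y)$, put
$$\mathcal Z_a(y,g)=\sum_\sigma e^{\mathcal H_{s'}(\sigma,y+\sqrt\delta g)+a(\sigma,y)}.$$
We choose $a$ to solve
$$a(\sigma,y)=\log\nu^-(\sigma,y)-\log\mathbb E_\gamma\Big[e^{\mathcal H_{s'}(\sigma,y+\sqrt\delta g)}\,\mathcal Z_a(y,g)^{m-1}\Big].\tag{6}$$
This is a scaling equation of the kind used in unbalanced transport [16]. For each $y$, its right side is a contraction in $a$, with factor $1-m$ in the supremum norm. So the solution exists and is unique. It is smooth by the implicit function theorem.

Equation (6) says that
$$\gamma(g)\,e^{\mathcal H_{s'}(\sigma,y+\sqrt\delta g)+a(\sigma,y)}\,\mathcal Z_a(y,g)^{m-1}\tag{7}$$
is a probability density whose $(\sigma,y)$-marginal is $\nu^-$. Draw $g$ from (7) conditionally on $(\sigma,y)$, and set $x'=y+\sqrt\delta g$. Let $\nu'$ be the law of $(\sigma,x')$. Repeating this step produces $\nu_0,\dots,\nu_T$ and coordinates $x^0,\dots,x^T$.

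**Lemma 5.** *For $T$ large enough and all large $N$, we have $\mathbb E_e\Phi_1(\nu_T)\ge(\phi^*-O(\varepsilon))N$.*

*Proof.* Consider one step. Under (7), the pair $(y,g)$ has density $\mathcal Z_a^m$ with respect to ${\rm Leb}\otimes\gamma$. Under that reference law, $x'$ is uniform. Data processing gives
$$H(\sigma|x')\ge H(\sigma|y,g)=\mathbb E[\log\mathcal Z_a-\mathcal H_{s'}-a],\qquad D(\nu'_x\|{\rm Leb})\le m\,\mathbb E\log\mathcal Z_a.$$
Consequently $\Phi_{s'}(\nu')\ge-\mathbb Ea$.

For $0<t\le m$, define
$$U_t(\sigma,x)=\frac1t\log\mathbb E_\gamma\,e^{t\,a(\sigma,x+\sqrt\delta g)},$$
and extend it by continuity to $t=0$. Then $\mathbb E_\nu U_0=\mathbb Ea$, so (2) gives $\Phi_s(\nu)+\mathbb Ea\le\Phi_s^*(U_0)$.

Minkowski's inequality is reversed for the exponent $m<1$. For every $x'$ it yields
$$\Big(\sum_\sigma e^{\mathcal H_{s'}(\sigma,x')+U_m(\sigma,x')}\Big)^m\le\mathbb E_\gamma\,\mathcal Z_a(x'-\sqrt\delta g,g)^m.$$
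The right side integrates to $1$, so $\Phi_{s'}^*(U_m)\le0$. Together, these bounds give
$$\Phi_{s'}(\nu')-\Phi_s(\nu)\ge\Phi_{s'}^*(U_m)-\Phi_s^*(U_0).\tag{8}$$

We estimate (8) by differentiation, as in proofs of hypercontractivity [17]. Let $\gamma_t$ be $\gamma$ tilted by $e^{ta(\sigma,x+\sqrt\delta g)}$. Gaussian integration by parts shows that its mean is $t\sqrt\delta\,\nabla U_t$. The relative entropy of a law with respect to $\gamma$ is at least half the squared norm of its mean. Hence
$$\partial_tU_t=t^{-2}D(\gamma_t\|\gamma)\ge\tfrac\delta2|\nabla U_t|^2.$$
For a good pool, Lemma 4 now gives
$$\frac d{dt}\Phi^*_{s+t/(mT)}(U_t)\ge\sum_i\mathbb E_{U_t}\Big[\frac\delta2|\partial_iU_t|^2-\frac C{mT}|\partial_iU_t|\Big]-\frac{\varepsilon N}{mT}\ge-\frac{C^2L}{\delta m^2T^2}-\frac{\varepsilon N}{mT}.$$
Integrate over $t\in[0,m]$ and sum over the steps. The total loss is at most $C^2L/(\delta mT)+\varepsilon N$, which is at most $2\varepsilon N$ for large $T$. The other pools lose at most $CN$ and have probability $o(1)$. The lemma follows from (3). ∎

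***Stability —*** The chain just defined involves sums over all assignments, so it is not yet an algorithm. However, the conditional density of $g$ in (7) is proportional to $e^{-W}$, where
$$W(g)=\tfrac12|g|^2-\mathcal H_{s'}(\sigma,y+\sqrt\delta g)+(1-m)\log\mathcal Z_a(y,g).$$
The Hessian of $\log\mathcal Z_a$ is a covariance matrix plus an average of the matrices $\delta\nabla^2\mathcal H_{s'}$. Therefore
$$\nabla^2W\succeq(1-2\delta K)I=\tfrac12I,\qquad |\partial_iW-g_i|\le C.\tag{9}$$
However glassy the sum over assignments may be, its covariance enters with the favorable sign.

Let $\omega$ denote the pool together with labels on the blocks and outer slots, as in steps 1 and 2 of a local rule. Let $d(\omega,\omega')$ be the fraction of the $2L$ slots whose constraint or label differs, or which touch a block whose label differs.

**Lemma 6.** *For every $\zeta>0$ there are finite label laws, independent of $N$, and a coupling of $\omega$ with the chain, in which the block labels give $\sigma$ and the following holds. The functions $Y_i(\omega)=\mathbb E[w(x_i^T)\mid\omega]$ on outer slots are equivariant under permutations of blocks and of outer slots, and*
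$$\frac1L\sum_i\mathbb E|w(x_i^T)-Y_i|\le\zeta,\tag{10}$$
$$\frac1L\sum_i|Y_i(\omega)-Y_i(\omega')|\le C\,d(\omega,\omega')^{2^{-T}}\quad\text{for all }\omega,\omega'.\tag{11}$$

*Proof.* Call a function of $(\sigma,x,e)$ *tame* if, for each $\sigma$, it changes by at most $C(|x-x'|_1+\#\{i:e_i\ne e_i'\})$. The function $\mathcal H_s$ is tame. At the first step $\log\nu^-$ is tame, because it does not involve $e$ and the wrapped Gaussian density has a bounded logarithmic derivative.

Taking the logarithm of a sum or an integral of exponentials preserves the tameness constant. So the right side of (6) turns a constant $A$ into at most $C+(1-m)A$, and its fixed point $a$ is tame. By (7), $\log\nu'$ is tame, and so is the next $\log\nu^-$. Induction covers all $T$ steps. Also, $W$ depends on $\sigma$ only through $\mathcal H_{s'}$. Thus, for two runs at the same step,
$$\|W-W'\|_\infty\le C\big(|y-y'|_1+N_{\ne}\big),\tag{12}$$
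where $N_{\ne}$ counts the slots whose constraint differs or whose variables have different values.

To realize a step, draw $g(0)$ with density proportional to $e^{-W}$. Then run $dg=-\nabla W\,dt+\sqrt2\,dB$ up to a time $\tau$, with an independent Brownian motion $B$. By stationarity, $g(\tau)$ has exactly the required law.

Compare two such paths, and put $X=g-g'$ and $b=\sqrt2(B-B')$. By (9),
$$\langle\nabla W(g)-\nabla W'(g'),X\rangle\ge\tfrac12|X|^2-2\|W-W'\|_\infty,$$
and $\nabla W(g)-\nabla W'(g')-X$ has bounded entries. Hence, path by path,
$$\frac d{dt}|X-b|^2\le-\tfrac14|X-b|^2+C\big(\|W-W'\|_\infty+|b|^2+|b|_1\big).$$
It follows that
$$|X(\tau)|^2\le2e^{-\tau/4}|X(0)|^2+C\Big(\|W-W'\|_\infty+\sum_i\big(\|b_i\|_\infty+\|b_i\|_\infty^2\big)\Big),\tag{13}$$
with $C$ independent of $\tau$.

Integration by parts and (9) give $\mathbb E|g(0)|^2\le CL$. Taking $B=B'$ and $\tau\to\infty$ in (13) shows that the two starting points can also be coupled so that
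$$\mathbb E|X(0)|^2\le C\|W-W'\|_\infty.\tag{14}$$

Let $z_i$ collect the randomness of slot $i$: its initial coordinate, its $T$ Gaussians $g_i^-$, and its $T$ Brownian paths. Equip these with the maximum of their natural distances. For two coupled runs, put
$$\theta=\frac1L\mathbb E\Big[N_{\ne}+\sum_i\big(|z_i-z_i'|+|z_i-z_i'|^2\big)\Big],\qquad d_j=\frac1L\mathbb E|x^j-x'^j|_1.$$
By (12), (13) and Cauchy–Schwarz,
$$d_{j+1}\le d_j+C\theta+C\big(d_j+\theta+e^{-\tau/4}\big)^{1/2}.$$
Since $d_0\le\theta$ and the $d_j$ are bounded,
$$d_T\le C\big(\theta+e^{-\tau/4}\big)^{2^{-T}},\tag{15}$$
again with $C$ independent of $\tau$. If the starting points are coupled as in (14), the term $e^{-\tau/4}$ can be omitted.

Take $\tau$ large. Partition the separable space of the $z_i$ into finitely many cells, all of small diameter except one of small probability. Label each outer slot by its cell. Label each block by the values of its variables and the cells of its inner slots. Discard labels of probability zero.

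For two runs that are independent given $\omega$, we have $N_{\ne}=0$. The $z_i$ have finite fourth moments, so a fine enough partition makes $\theta$ as small as we wish. Then (15) and Jensen's inequality give (10).

Now fix $\tau$ and the partition, and take any $\omega,\omega'$. Use the same $z_i$ in every block and outer slot whose labels agree, and couple the starting points by (14). There are finitely many labels, so the conditional second moments of the other $z_i$ are bounded. Thus $\theta\le Cd(\omega,\omega')$, which gives (11). Finally, every step of the construction commutes with the permutations, because the solution of (6) is unique. ∎

***From stable to local —*** Stable functions are close to functions of low degree, and symmetric functions of low degree are essentially local. A related reduction for dense models appears in [18]. Here is the form we need.

**Lemma 7.** *Let $Y$ be as in Lemma 6. There are a radius $R$ and a finite list of tables such that, for every large $N$, the probabilities $\hat Y_i$ given by one of them satisfy $\mathbb E|Y_i-\hat Y_i|\le\zeta$.*

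*Proof.* By symmetry, take $i=1$. Condition on the block labels and on slot $1$, and use the Efron–Stein decomposition in the other outer slots [19]. It writes any $f$ as an orthogonal sum $\sum_jf^{(j)}$, where $f^{(j)}$ collects the terms involving exactly $j$ slots. Norms below are $L^2$ norms over all the randomness.

Resample each outer slot with probability $1/\ell$, where $\ell\ge2$. Given that slot $1$ is retained, the mean squared change of $Y_1$ is
$$2\sum_j\big[1-(1-1/\ell)^j\big]\|Y_1^{(j)}\|^2.$$
By (11) and symmetry,
$$\sum_{j>\ell}\|Y_1^{(j)}\|^2\le C\ell^{-2^{-T}}.\tag{16}$$

Let $\tilde Y_i$ be the conditional expectation of $Y_i$ given the isomorphism type of its labeled neighborhood of radius $R$. Put $f=Y_1-\tilde Y_1$.

Next reveal all block labels, and reveal each outer slot independently with probability $\kappa=1/(2\Lambda nk^2)$. Call the result $\mathcal K$. The revealed hypergraph on the blocks is subcritical. So the densities of its finite labeled component types converge in probability, and these types account for all but a vanishing fraction of it.

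Take two independent copies $\mathcal K,\mathcal K'$. After permuting blocks and slots, they agree except on $o(N)$ blocks and slots. Fill the slots that are unrevealed in both with the same fresh data. Then (11) gives
$$\frac1L\sum_i\big|\mathbb E[Y_i|\mathcal K]-\mathbb E[Y_i|\mathcal K']\big|\longrightarrow0$$
in probability. By equivariance, $\mathbb E[Y_i|\mathcal K]$ takes the same value at all revealed slots with the same rooted component type. The display shows that, for each type of positive limiting density, this value concentrates around a deterministic number.

Now condition on slot $1$ being revealed, and let $\mathcal C$ be the type of its component. We have shown that
$$\big\|\mathbb E[Y_1|\mathcal K]-\mathbb E[Y_1|\mathcal C]\big\|\to0.$$
The same argument applies to $\tilde Y$. Indeed, neighborhood sizes are uniformly integrable, so changing $o(N)$ blocks and slots changes only $o(N)$ neighborhoods of radius $R$.

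For a type $t$ of radius less than $R$, the event $\mathcal C=t$ depends only on the neighborhood of slot $1$ and on the independent coins used for revealing. Hence $\mathbb E[f|\mathcal C=t]=0$. Therefore
$$\sum_j\kappa^j\|f^{(j)}\|^2=\big\|\mathbb E[f|\mathcal K]\big\|^2\le\epsilon_R+o(1),\tag{17}$$
where $\epsilon_R\to0$ as $R\to\infty$, by subcriticality.

Since $\|f\|^2=\mathbb E[fY_1]$, splitting at degree $\ell$ and using (16) and (17) gives
$$\|f\|^2\le\big(\kappa^{-\ell}\epsilon_R\big)^{1/2}+\big(C\ell^{-2^{-T}}\big)^{1/2}+o(1).$$
Choose $\ell$, and then $R$, so that $\|f\|\le\zeta/2$ for large $N$. Finally, set $\tilde Y$ to zero on neighborhoods above a large fixed size, and round its values to a fine fixed grid. This costs at most $\zeta/2$ and leaves finitely many possible tables. ∎

*Proof of Proposition 3.* For random selection bits $S\in\{0,1\}^L$ on the outer slots, define
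$$\Theta(S)=H(\sigma|S,e)-\beta\,\mathbb E\Big[\sum_iS_iv_i(\sigma)+(M-|S|)_+\Big]-\frac1m\,\mathbb E_eD\big({\rm law}(S|e)\,\|\,{\rm Ber}(\bar p)^{\otimes L}\big).$$
Here $\bar p=\int wh_i$ for an outer slot at $s=1$.

First take $S_i=\mathbf 1[\lambda_i<w(x_i^T)]$, with independent uniform $\lambda_i\in[0,1]$. Lemma 5 bounds $\mathbb E_eD((\nu_T)_x\|\Pi_1)$ by $C_0N$, where $C_0$ depends only on $\alpha,\beta,q$. Under $\Pi_1$, the expectation of $\eta^{-\sum_{\rm inner}w(x_i)}$ is at most $e^N$. The entropy inequality therefore gives
$$\beta\,\mathbb E\sum_{\rm inner}w(x_i^T)\le\frac{\beta(C_0+1)N}{\log(1/\eta)}\le\varepsilon N,$$
provided $\eta$ was chosen small enough. Consequently
$$\beta\,\mathbb E(M-|S|)_+\le\mathbb EJ+\varepsilon N+\beta\sqrt L.$$
Data processing for the two entropy terms, together with Lemma 5, yields $\Theta(S)\ge(\phi^*-O(\varepsilon))N$.

The local rule uses $\hat S_i=\mathbf 1[\lambda_i<\hat Y_i]$ instead. By Lemmas 6 and 7, $S$ and $\hat S$ differ on an expected fraction at most $2\zeta$ of the slots. Fano's inequality bounds both $H(S|\hat S)$ and $H(\hat S|S)$ by $L$ times the binary entropy of $2\zeta$. The remaining terms of $\Theta$ are Lipschitz in the bits. For small $\zeta$, we thus have $\Theta(\hat S)\ge\Theta(S)-\varepsilon N$.

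Step 4 of the rule builds $G$ from $(e,\hat S)$ and independent randomness. If the bits were Bernoulli and independent of the pool, it would output exactly $Q$. Each completing constraint adds at most one violation. One more use of data processing gives $\Psi(P)\ge\Theta(\hat S)$, which completes the proof. ∎

***Zero temperature and beyond the threshold —*** We now prove Theorem 1. In this section, the constants in $O(\cdot)$ depend only on the problem and on $\alpha$.

Let $u(\sigma)$ be the probability that a random constraint is satisfied by $\sigma$. It can be computed from the number of variables taking each value. A fixed balanced assignment $\sigma_*$ has $u(\sigma_*)\ge u_*>0$ for large $N$. Hence
$$\log\mathbb E_QZ_\beta^m\ge\log Q({\rm SAT})\ge M\log u_*.\tag{18}$$

Take $m=\varepsilon<1$. Choose $u_0>0$ with $\log(1/(2u_0))\ge1/\varepsilon$, and then $\beta_0$ with $e^{-\beta_0}\le\varepsilon u_0$.

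The function $\phi_N(\beta)$ is nonincreasing, and by (18) it stays in an interval of length $O(N/m)$. So among a fixed finite set of values $\beta=2^j\beta_0$, $j\geq 1$, one satisfies $\phi_N(\beta/2)-\phi_N(\beta)\le\varepsilon N$. Let $P$ be given by Proposition 3 for this $\beta$. Applying (1) at $\beta/2$ shows that
$$\beta\,\mathbb EE_G(\sigma)\le4\varepsilon N.\tag{19}$$

Put $I(\sigma)=D(P(\cdot|\sigma)\|Q)$. The lower bound on $\Psi(P)$ and (18) give $D(P_G\|Q)=O(N)$, so $\mathbb EI(\sigma)\le D(P_G\|Q)+N\log q=O(N)$. Let $Q_\sigma^\beta\propto Q\,e^{-\beta E_G(\sigma)}$. Then
$$0\le D\big(P(\cdot|\sigma)\,\|\,Q_\sigma^\beta\big)\le I(\sigma)+\beta\,\mathbb E[E_G|\sigma]+M\log\big(u(\sigma)+e^{-\beta}\big).\tag{20}$$
If $u(\sigma)<u_0$, the first two terms on the right add up to at least $M/\varepsilon$. By Markov's inequality, this has probability $O(\varepsilon)$.

The *repair step* is as follows.

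- If $u(\sigma)\ge u_0$, keep $\sigma$ and replace each violated constraint by a uniformly random constraint that $\sigma$ satisfies.
- Otherwise, output $\sigma_*$ and $M$ independent uniform constraints that it satisfies.

With rejection sampling, this takes expected time $O(N)$. Call the result $(G',\sigma')$ and its law $P'$. We have
$$D(P'\|\mu_{\rm sat})=\mathbb E\,D\big(P'(\cdot|\sigma')\|Q\big)-H(\sigma')+\mathbb E\log Z_\infty(G')+\log Q({\rm SAT}),\tag{21}$$
and we bound the first three terms in turn.

When $u(\sigma)\ge u_0$, the repair maps $Q_\sigma^\beta$ to $Q_\sigma^\infty$, whose density with respect to $Q$ is $u(\sigma)^{-M}$ on its support. Data processing and (20) give
$$D\big({\rm law}(G'|\sigma)\,\|\,Q\big)\le I(\sigma)+\beta\,\mathbb E[E_G|\sigma]+M\log(1+\varepsilon).$$
In the other case the left side is $O(N)$. By convexity and (19), the first term of (21) is at most $\mathbb EI(\sigma)+O(\varepsilon N)$.

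Since $\sigma'\ne\sigma$ with probability $O(\varepsilon)$, we have $H(\sigma')\ge H(\sigma)-O(\varepsilon N)$.

When $u(\sigma)\ge u_0$, every solution of $G'$ violates at most $E_G(\sigma)$ constraints of $G$. Therefore
$$\log Z_\infty(G')\le\log Z_\beta(G)+\beta E_G(\sigma).$$
In the other case, the left side is at most $N\log q$ and the right side is nonnegative. So the third term of (21) is at most $\mathbb E\log Z_\beta(G)+O(\varepsilon N)$.

Finally, (1) says that
$$\mathbb EI(\sigma)-H(\sigma)+\beta\,\mathbb EE_G+(1-m)\,\mathbb E\log Z_\beta+\log\mathbb E_QZ_\beta^m\le\varepsilon N.$$
Combining this with the three bounds, with (18), and with $m\log Z_\beta\le\varepsilon N\log q$ gives $D(P'\|\mu_{\rm sat})=O(\varepsilon N)$. Rescaling $\varepsilon$ proves Theorem 1. ∎

***Conclusion —*** Under condition (C), a typical satisfiable instance and a typical solution can be generated together in linear time at every density, up to an arbitrarily small relative entropy per variable. The same is true of equilibrium configurations at every positive temperature. The difficulty of the glass phase lies in moving the assignment while the instance is fixed. Moving the instance while the assignment is fixed can be done through log-concave steps.

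Condition (C) holds for many of the standard problems. Below, $\bar\tau$ is the complement of a binary string and $\hat\rho(A)=\sum_\tau\rho(\tau)(-1)^{\sum_{a\in A}\tau^a}$.

| Problem | $\Gamma_r(\rho)$ |
|---|---|
| $q$-coloring of graphs and $k$-uniform hypergraphs | $\sum_\tau\rho(\tau)^k$ |
| $k$-SAT | $\big[(\rho(0^r)+\rho(1^r))/2\big]^k$ |
| Not-all-equal $k$-SAT | $\sum_\tau\big[(\rho(\tau)+\rho(\bar\tau))/2\big]^k$ |
| $k$-XORSAT with $k$ even | $2^{-r}\sum_{A\subseteq[r]\text{ of even size}}\hat\rho(A)^k$ |

Theorem 2 thus covers the Potts antiferromagnet and the diluted $\pm J$ spin glass. The second row answers, at the exponential scale, the question on $k$-SAT raised in [3].

Three questions remain. Our constants are very large and the table is not explicit, so it would be valuable to find a practical rule, and one that provably works for all large $N$. We also do not know whether (C) is needed, although it was used only once, in Lemma 4. Finally, we do not know how far below $\varepsilon N$ the relative entropy of the joint law can be pushed in the condensed phase.

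---

[1] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, Proc. Natl. Acad. Sci. USA **104**, 10318 (2007).

[2] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, arXiv:0803.2122.

[3] F. Krzakala and L. Zdeborová, *Hiding quiet solutions in random constraint satisfaction problems*, arXiv:0901.2130.

[4] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. **333**, 694 (2018).

[5] A. Coja-Oghlan, T. Kapetanopoulos and N. Müller, Combin. Probab. Comput. **29**, 346 (2020).

[6] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

[7] F. Krzakala, M. Mézard and L. Zdeborová, *Reweighted belief propagation and quiet planting for random K-SAT*, arXiv:1203.5521.

[8] J. Ding, A. Sly and N. Sun, Ann. of Math. **196**, 1 (2022).

[9] *The random k-SAT threshold*, arXiv:2612.21251.

[10] A. Coja-Oghlan, M. Krivelevich and D. Vilenchik, in *Proc. STACS 2007*, LNCS 4393.

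[11] K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).

[12] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002).

[13] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

[14] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[15] Y. T. Lee, R. Shen and K. Tian, *Structured logconcave sampling with a restricted Gaussian oracle*, in *Proc. COLT* (2021).

[16] L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard, Math. Comp. **87**, 2563 (2018).

[17] S. Bobkov, I. Gentil and M. Ledoux, J. Math. Pures Appl. **80**, 669 (2001).

[18] A. Montanari and A. S. Wein, *Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation*, arXiv:2212.06996.

[19] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chapter 8.
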